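# Map Travel in Prescribed-Performance SLAM: An Optimal Observer for Box Funnels and Lower Bounds for Other Funnels and without an IMU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-performance observers for Simultaneous Localization and Mapping (SLAM) keep each landmark error inside a funnel by moving the estimated landmarks. This work asks how far the estimates have to travel. The setting has $n$ fixed landmarks with initial errors at most $\Delta$, arbitrary visibility, bounded velocity noise, and landmark noise that fits in the funnel. When an inertial measurement unit (IMU) supplies the attitude and the funnel is a box, a simple observer moves every landmark by at most $\Delta$ along each axis over an infinite horizon, and this is optimal. Among centrally symmetric convex funnels that the noise may fill, only parallelepipeds allow a mean travel bounded independently of $n$. Every other shape forces a worst-case mean travel of order at least $n^{1/3}/\log n$. The order is $\sqrt n$, up to logarithms, for the other polytopes, and for every other shape when $\Delta$ is sufficiently small. A positive margin between noise and funnel removes this growth in $n$. Without the IMU, a sufficiently narrow funnel of any shape forces a mean travel of order at least $n\Delta$, even with noise-free landmark measurements. The lower bounds apply to all deterministic causal observers.

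## I. Introduction

A map is used while it is being built, so every correction of a landmark estimate is passed on to the planner and the controller. It therefore matters whether the corrections add up to a finite distance, and whether that distance grows with the size of the map.

Nonlinear SLAM observers have been developed for biased velocity measurements [4] and for inertial measurements [6], [7]. Prescribed performance [2] was brought to SLAM in [3] and [1]. The observer of Hashim and Eltoukhy [1] has two features that are central here. Its attitude is tied to the inertial frame by IMU vector measurements. Its landmark errors are confined axis by axis, so its funnel is a box. The experiment in [1] plots the paths followed by the landmark estimates, but their length is not studied. The observer of [5] minimizes the instantaneous velocity of the map over the choice of reference frame. Set-membership SLAM [8] encloses the map under bounded noise. Neither addresses the least total length of these paths.

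With known attitude, the question is a structured case of convex body chasing [9]. The general algorithm of [10] gives a mean travel of $O(\Delta\sqrt{n\log n})$; see [11] for further work on general nested bodies. The Hadamard lower bound in [10] uses constraints that couple all coordinates. Better bounds are known for packing and covering constraints that may be slightly violated [12]. These results do not tell whether a SLAM funnel, enforced exactly, is an easy or a hard case.

This work shows that the answer depends on the two features of [1]:

1. With an IMU and a box funnel, each landmark needs to travel at most half the spread of the initial errors along each axis. The bound is optimal and does not depend on $n$, the horizon or the visibility pattern (Theorem 1).
2. With an IMU and noise that may fill the funnel, parallelepipeds are the only symmetric convex funnels with mean travel bounded in $n$. For the other polytopes the growth is determined up to logarithms (Theorem 2).
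3. Without an IMU, narrow funnels force a mean travel at least linear in $n$, even for exact landmark measurements (Theorem 3).

Several ingredients have precedents. The two envelopes in Theorem 1 are online versions of the extremal Lipschitz extensions of McShane [13]. The special role of parallelepipeds parallels Nachbin's extension theorem [14]. Theorem 2 realizes the Hadamard argument of [10] with an encoding of addition by three kinds of difference equations, as in [15]. Reflection ambiguities were used to encode combinatorial problems in [16].

Section II collects notation and two known results. Section III formulates the problem. Section IV presents the observer. Section V treats other funnel shapes, and Section VI treats SLAM without an IMU. Section VII concludes.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^3$ is $\mathbb B$, and $\mathbf a_1,\mathbf a_2,\mathbf a_3$ is the standard basis. The group of rotations is $\mathbb{SO}(3)$. A *shape* is a compact convex set $\mathcal C=-\mathcal C\subset\mathbb R^3$ with nonempty interior. A *parallelepiped* is an invertible linear image of $[-1,1]^3$. Logarithms are natural.

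**Lemma 1** ([10, Corollary 5.3]). *There is an absolute constant $C$ with the following property. Given nonempty compact convex sets $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ in $\mathbb R^d$, $d\ge2$, one can causally choose $x(\tau)\in\mathcal K_\tau$, starting from $x(0)=0$, so that for every $T$*
$$\sum_{\tau\le T}\|x(\tau)-x(\tau-1)\|\le C\sqrt{d\log d}\;\operatorname{dist}(0,\mathcal K_T).$$

**Lemma 2** (Gallager [17]). *There is $c_G>0$ such that, for every sufficiently large multiple $m$ of $6$, some binary linear code of length $m$ is defined by $m/2$ parity checks of six bits each and has minimum distance at least $c_Gm$.*

## III. SLAM Problem

### A. Available Measurements

The robot has attitude $R\in\mathbb{SO}(3)$ and position $P\in\mathbb R^3$, with $\dot R=R[\Omega]_\times$ and $\dot P=RV$. The landmarks $p_1,\dots,p_n$ are fixed. Measurements arrive in *frames* $\tau=1,2,\dots$. In frame $\tau$, each landmark in a visible set $\mathcal V_\tau$ yields
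$$y_i=R^\top(p_i-P)+\nu_i .$$
The error $\nu_i$ includes both bias and noise. The velocities are measured as
$$\Omega_m=\Omega+b_\Omega+\nu_\Omega,\qquad V_m=V+b_V+\nu_V,$$
with constant biases $b_\Omega,b_V$.

**Assumption 1.** The frame times and visible sets are arbitrary. The velocity noises are arbitrary signals of norm at most $\bar\nu$, where $\bar\nu>0$.

In the case *with an IMU*, two non-collinear vector measurements determine $R$, as in [1], and the observer uses $\hat R=R$. In the case *without an IMU* these vectors are absent. The gyroscope remains, and the observer chooses $\hat R$ freely.

### B. Systematic Convergence and Map Travel

The landmark error of [1] is $e_i=\hat p_i-\hat Ry_i-\hat P$. An *observer* is a deterministic causal rule that starts from a given map $\hat p(0)$ and, after each frame, outputs $(\hat R,\hat P,\hat p)$ with
$$e_i\in\xi\,\mathcal C\qquad\text{for all }i\in\mathcal V_\tau. \tag{1}$$
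The lower bounds use a constant width $\xi>0$, which represents the steady state of the performance function. The observer of Section IV also allows varying widths.

**Assumption 2.** The noise fits in the funnel with margin $\gamma\ge0$, that is, $R\nu_i+\gamma\mathbb B\subseteq\xi\mathcal C$.

For $\gamma=0$ this says exactly that the true pose and map satisfy (1).

The *travel* of landmark $i$ is $\sum_{\tau\ge1}\|\hat p_i(\tau)-\hat p_i(\tau-1)\|$. The *mean travel* is its average over the $n$ landmarks. Let $\mathcal T_n$ be the infimum, over observers with an IMU, of the worst mean travel over all scenarios that satisfy Assumptions 1 and 2 and
$$\max_i\|p_i-\hat p_i(0)\|\le\Delta .$$
The observer may know $\Delta$ and $\gamma$.

**Remark 1.** The continuous-time observer of [1] can have infinite travel. Put the robot at rest with exact initial attitude and zero biases and bias estimates. Place the robot, the landmarks and all their estimates on one coordinate axis, and add the noise $a\sin t$, $a\neq0$, along this axis to $y_1$. In the notation of [1], $W_\Omega\equiv0$ and $\|\dot{\hat p}_i\|=k_1\|\Lambda_iE_i\|\ge c\|e_i\|$ for some $c>0$. Finite travel over $[0,\infty)$ would make $\hat p_1-\hat p_2$ converge and $e_1-e_2$ integrable. This is impossible, because $e_1-e_2$ would be a convergent signal minus $a\sin t$.

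### C. Indistinguishable Scenarios

The lower bounds use two observations.

First, any sequence of poses with $\|P\|\le\Delta$ can occur while $\Omega_m=V_m=0$. Space the frames by $\max\{\pi,2\Delta\}/\bar\nu$, move at speeds at most $\bar\nu$, and let the noise cancel the velocity. The velocity data then carry no information, and it suffices to specify a true pose for each frame.

Second, suppose that a finite list of frames is repeated cyclically, and fix $\epsilon>0$. Either the travel is infinite, or during some cycle the travels of all landmarks sum to at most $\epsilon$. The map at the end of the first such cycle is called *$\epsilon$-settled*. For each frame in the list, it is within $\epsilon$, in the norm $\sum_i\|\cdot_i\|$, of a map that satisfies (1) for that frame. Infinite travel already proves any lower bound, so the proofs assume that settling occurs.

## IV. Observer Design with Systematic Convergence

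Consider the box funnel $|e_{i,k}|\le\xi_{i,k}(\tau)$, $k=1,2,3$, with arbitrary nonnegative widths. The observer keeps one copy of the map that only increases and one that only decreases, and outputs their average.

---

**Algorithm 1:** Monotone envelope observer for SLAM

**Initialization:** $p_i^+=p_i^-=\hat p_i(0)$ for all $i$.

**For each frame with $\mathcal V_\tau\ne\emptyset$,** with all operations taken componentwise:

1. $z_i=\hat Ry_i$ for $i\in\mathcal V_\tau$.
2. $P^+=\max_{j\in\mathcal V_\tau}(p_j^+-z_j-\xi_j)$ and $P^-=\min_{j\in\mathcal V_\tau}(p_j^--z_j+\xi_j)$.
3. $p_i^+\leftarrow\max\{p_i^+,\,P^++z_i-\xi_i\}$ for $i\in\mathcal V_\tau$.
4. $p_i^-\leftarrow\min\{p_i^-,\,P^-+z_i+\xi_i\}$ for $i\in\mathcal V_\tau$.
5. $\hat p_i=(p_i^++p_i^-)/2$ and $\hat P=(P^++P^-)/2$.

---

The observer stores $6n$ numbers and takes $O(|\mathcal V_\tau|)$ operations per frame. It has no gains and does not need $\Delta$. Define
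$$\alpha_k=\max_i\big(\hat p_{i,k}(0)-p_{i,k}\big),\qquad \beta_k=\min_i\big(\hat p_{i,k}(0)-p_{i,k}\big).$$

**Theorem 1.** *Let $\hat R$ be any attitude signal such that*
$$|p_{i,k}-z_{i,k}-P_k|\le\xi_{i,k}\quad\text{for all visible } i \text{ and all } k. \tag{2}$$
*In particular, $\hat R=R$ qualifies when the noise fits in the funnel. Then Algorithm 1 has the following properties.*

1. *The funnel holds after every frame.*
2. *Along axis $k$, every landmark travels at most $(\alpha_k-\beta_k)/2\le\Delta$ in total.*
3. *The map converges, and $\hat p_{i,k}-p_{i,k}\in[\beta_k,\alpha_k]$ at all times. In each frame, every visible landmark satisfies $|(\hat p_{i,k}-p_{i,k})-(\hat P_k-P_k)|\le2\xi_{i,k}$.*
4. *The bound in 2) is optimal. For every true map, initial map and axis $k$, some frame satisfying (2) forces every observer that uses this attitude to move a landmark by at least $(\alpha_k-\beta_k)/2$ along axis $k$.*

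*Proof.* Fix an axis and omit its index. Step 2 gives $p_i^+-z_i-P^+\le\xi_i$ for visible $i$. Step 3 preserves this inequality and enforces $p_i^+-z_i-P^+\ge-\xi_i$. Thus $(p^+,P^+)$ lies in the funnel. So does $(p^-,P^-)$, by symmetry, and hence so does their average. This proves 1).

Initially $p_i^+\le p_i+\alpha$ for all $i$. If this holds before a frame, then (2) gives
$$P^+\le\max_j(p_j-z_j-\xi_j)+\alpha\le P+\alpha,$$
and therefore
$$P^++z_i-\xi_i\le P+z_i-\xi_i+\alpha\le p_i+\alpha .$$
The inequality is thus preserved. In the same way $p_i^-\ge p_i+\beta$ at all times.

Since $p_i^+$ never decreases and $p_i^-$ never increases, the travel of $\hat p_i$ is at most
$$\tfrac12\big(p_i+\alpha-\hat p_i(0)\big)+\tfrac12\big(\hat p_i(0)-p_i-\beta\big)=\tfrac12(\alpha-\beta).$$
This proves 2). Convergence follows from monotonicity. The interval in 3) follows from $p_i+\beta\le p_i^-\le p_i^+\le p_i+\alpha$, and the last claim of 3) follows from 1) and (2).

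For 4), assume $\alpha>\beta$ and let $i$ and $j$ attain $\alpha$ and $\beta$. Present a frame with $z_i=p_i-P-\xi_i$ and $z_j=p_j-P+\xi_j$. The funnel forces
$$\hat p_i-p_i\le\hat P-P\le\hat p_j-p_j .$$
The two landmarks must together move by at least $\alpha-\beta$. ∎

**Remark 2.** If $\mathcal C$ is a parallelepiped, Algorithm 1 applies after a linear change of coordinates. Hence $\mathcal T_n\le C_{\mathcal C}\Delta$, with $C_{\mathcal C}=3$ for the cube. The same conclusion holds whenever a fixed parallelepiped lies between the noise set and the funnel.

**Remark 3.** In the experiment of [1], the landmarks are $\pm2\mathbf a_1,\pm2\mathbf a_2$ and all estimates start at the origin. Under (2), Algorithm 1 moves each estimate by at most $2$ along each horizontal axis and not at all vertically. The algorithm does not use the velocity measurements. It is therefore unaffected by their biases, and it does not estimate them.

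## V. Other Funnel Shapes

Put $Q=\min\{\sqrt n,\Delta/\gamma\}$, with $Q=\sqrt n$ when $\gamma=0$. In this section, the positive constants $c,C,C_1,C_2,Q_0$ depend only on $\mathcal C$.

**Theorem 2.** *Consider SLAM with an IMU under Assumptions 1 and 2.*

1. *For every shape and $Q\ge2$, one has $\mathcal T_n\le C\Delta Q\sqrt{\log Q}$. If $\gamma>0$, also $\mathcal T_n\le\Delta^2/(2\gamma)$.*
2. *Let $\mathcal C$ not be a parallelepiped. Suppose either that $\mathcal C$ is a polytope and $\Delta\le\xi$, or that $\Delta\le\xi/Q$. Then $\mathcal T_n\ge c\Delta Q/\log Q$ for $Q\ge Q_0$.*
3. *Let $\mathcal C$ not be a parallelepiped, let $\gamma=0$, and fix any $\Delta,\xi>0$. Then $\mathcal T_n\ge c'n^{1/3}/\log n$ for large $n$, where $c'>0$ depends on $\mathcal C,\Delta,\xi$. For a polytope, $n^{1/3}$ may be replaced by $n^{1/2}$.*

*Consequently, for $\gamma=0$ and any fixed $\Delta,\xi>0$, the sequence $\mathcal T_n$ is bounded if and only if $\mathcal C$ is a parallelepiped.*

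A fourth normal direction couples two axes of the funnel. The proof uses this coupling to make pairs of landmarks enforce a fast Hadamard transform.

### A. Equations Enforced by the Funnel

**Lemma 3.** *Let $\mathcal C$ not be a parallelepiped. There are boundary points $q_1,\dots,q_4$ with unit outer normals $u_1,\dots,u_4$, and constants $r>0$ and $\kappa\ge0$, with the following properties. The vectors $u_1,u_2,u_3$ are independent, and*
$$u_4=\lambda_1u_1+\lambda_2u_2+\lambda_3u_3,\qquad\lambda_1\lambda_2\ne0.$$
*For each $(q,u)=\pm(q_s,u_s)$,*
$$\|w\|\le r\ \text{ and }\ u^\top w\le-\kappa\|w\|^2\quad\Longrightarrow\quad q+w\in\mathcal C. \tag{3}$$
*For a polytope one may take $\kappa=0$.*

*Proof.* Call a boundary point *smooth* if it lies on a ball contained in $\mathcal C$. Such a point has a unique unit outer normal. It satisfies (3) with $1/\kappa$ equal to the diameter of that ball. For a polytope it lies in the relative interior of a facet, so (3) holds with $\kappa=0$ and small $r$. Smooth points are dense in the boundary, because a boundary point nearest to an interior point is smooth.

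Let $w\notin\mathcal C$, and let $q^*$ be the boundary point on the segment from $0$ to $w$. Take smooth points $q\to q^*$ whose normals $u$ converge. The limit $u^*$ is an outer normal at $q^*$, so $u^{*\top}w>u^{*\top}q^*>0$. Hence $u^\top w>u^\top q$ for some smooth $q$.

Thus $\mathcal C$ is the intersection of its supporting half-spaces at smooth points. Their normals form a symmetric set, which spans $\mathbb R^3$ because $\mathcal C$ is bounded. Choose a basis $u_1,u_2,u_3$ from this set. Since $\mathcal C$ is not a parallelepiped, the set contains a vector $u_4$ parallel to none of them. At least two of its coefficients are nonzero, and relabeling completes the proof. ∎

For the lower bounds in this section, take $R=\mathbf I_3$ and write
$$x_i=\hat p_i-\hat p_i(0),\qquad X_i=p_i-\hat p_i(0).$$

**Lemma 4.** *Suppose that*
$$d\le r\xi/2,\qquad\max\{4\gamma,\;16\kappa d^2/\xi\}\le\epsilon\le d. \tag{4}$$
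*For landmarks $i\neq j$, an index $s$ and a number $g$, there are two frames with the following properties.*

1. *Their data are admissible for every true map with $u_s^\top(X_i-X_j)=g$ and $\|X_i-X_j\|\le d$, the true position being $P=(X_i+X_j)/2$.*
2. *An $\epsilon$-settled map for any list containing them satisfies $|u_s^\top(x_i-x_j)-g|\le2\epsilon$.*

*Proof.* Let $(q,u)=(q_s,u_s)$ and $v=\tfrac12(g+\epsilon)u-\xi q$. In the first frame, show only $i$ and $j$, and report
$$y_i=\hat p_i(0)+v,\qquad y_j=\hat p_j(0)-v .$$
Condition (1) implies $x_i-x_j-2v\in2\xi\mathcal C$, and therefore $u^\top(x_i-x_j)\le g+\epsilon$.

For a true map as in 1), the two noises are $\mp\xi(q+w)$, where
$$w=\frac{X_i-X_j-(g+\epsilon)u}{2\xi}.$$
If $\|w'-w\|\le\gamma/\xi$, then (4) gives
$$\|w'\|\le\frac{2d}{\xi}\le r,\qquad u^\top w'\le-\frac{\epsilon}{4\xi}\le-\kappa\|w'\|^2 .$$
By (3) and the symmetry of $\mathcal C$, Assumption 2 holds.

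The second frame uses $(-q,-u,-g)$ and gives the opposite inequality. Settling adds at most $\epsilon$ to each tolerance. ∎

This pair of frames is called a *test* of the equation $u_s^\top(x_i-x_j)=g$.

### B. The Lower Bound Construction

**Proposition 1.** *Let $\mathcal C$ not be a parallelepiped. Let $m=4^J\ge4$ and $\ell=\sqrt{m\log m}$, and let $K$ be a positive integer with*
$$K\ge C\frac{\Delta}{\xi}(1+\kappa\ell),\qquad CK\ell\gamma\le\Delta,\qquad CK\ell^2\le n, \tag{5}$$
*where $C\ge1$ is sufficiently large. Then $\mathcal T_n\ge c\Delta\ell/\log m$.*

*Proof.* **Step 1: addition.** Define the linear forms
$$f_1=\lambda_1u_1^\top,\qquad f_2=\lambda_2u_2^\top,\qquad f_3=u_3^\top,\qquad f_4=u_4^\top=f_1+f_2+\lambda_3f_3 .$$
Let $[a,b]$ be the vector on which $(f_1,f_2,f_3)$ takes the values $(a,b,0)$. A *link of type $s$* between landmarks $i$ and $j$ is an equation $f_s(x_i-x_j)=g$, with $g=0$ unless stated otherwise.

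Choose a reference landmark $o$ with $X_o=0$. Represent a real variable $v$ by a landmark with $X=[v,0]$, joined to $o$ by links of types 2 and 3. In an estimated map, its *reading* is $\hat v=f_1(x_v-x_o)$.

To represent an equation $v''=v+v'$, add landmarks $A$ and $B$ with $X_A=[v,v']$ and $X_B=[0,v']$, and impose the following links.

| Pair | $A,o$ | $B,o$ | $B,o$ | $B,v'$ | $A,B$ | $A,v$ | $A,v''$ |
|---|---|---|---|---|---|---|---|
| Type | 3 | 3 | 1 | 4 | 2 | 1 | 4 |

The true errors satisfy these links. Suppose that an estimated map satisfies all links within $\eta$. Then, up to $O(\eta)$,
$$f_2(x_A-x_o)=f_2(x_B-x_o)=\hat v',\qquad f_1(x_A-x_o)=\hat v,\qquad f_4(x_A-x_o)=\hat v''.$$
Hence $|\hat v''-\hat v-\hat v'|=O(\eta)$. Subtraction and halving are instances of the same equation.

**Step 2: the transform.** Let $H_4$ be the $4\times4$ Sylvester Hadamard matrix and $H=H_4^{\otimes J}$. The entries of $H$ are $\pm1$, and every row except the first sums to zero. Define $v^0,\dots,v^J\in\mathbb R^m$ by
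$$v^l=\tfrac12\big(\mathbf I_{4^{l-1}}\otimes H_4\otimes\mathbf I_{4^{J-l}}\big)v^{l-1}.$$
Each step is orthogonal, and $v^J=m^{-1/2}Hv^0$.

Each entry of $v^l$ is half a signed sum of four entries of $v^{l-1}$. Step 1 therefore represents the transform with $O(m\log m)$ variables, landmarks and links. Every variable, including the partial sums, is a linear form in $v^J$ whose coefficient vector has norm at most $2$.

Each step at most doubles the largest earlier error and adds $O(\eta)$. If all links hold within $\eta$, then
$$\big|\hat v^J_t-m^{-1/2}(H\hat v^0)_t\big|=O(\eta\,2^J)=O(\eta\sqrt m). \tag{6}$$

**Step 3: the true map.** Let $\sigma_2,\dots,\sigma_m$ be independent uniform signs, and put
$$\sigma^{(t)}=(0,\sigma_2,\dots,\sigma_t,0,\dots,0).$$
Evaluate all variables at $v^J=\sigma^{(t)}$. By the maximal form of Hoeffding's inequality, a given variable exceeds $M$ in absolute value for some $t$ with probability at most $2e^{-M^2/8}$. Choose $M$ of order $\sqrt{\log m}$ so that, with probability at least $1/2$, no variable ever does so.

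Let $\theta$ be the first $t$ at which some variable exceeds $M$ in absolute value, and let $\theta=m$ if there is none. The event $\{t\le\theta\}$ depends only on $\sigma_2,\dots,\sigma_{t-1}$ and has probability at least $1/2$.

Define the true map by $v^J=\delta\sigma^{(\theta)}$. All variables are then bounded by $(M+2)\delta$. With $\delta=\Delta/(C_1(M+2))$ and a suitable $C_1\ge1$, all true errors have norm at most $\Delta$.

**Step 4: subdivision and copies.** For each $t\ge2$, add an *output link* of type 1 between $v_t^J$ and $o$, with value $\delta\sigma_t$. It is valid whenever $t\le\theta$.

Divide every link into $K$ segments by inserting $K-1$ new landmarks, whose true errors interpolate linearly between the two ends. Each segment carries one $K$-th of the value of the link. Its true error difference has norm at most $d=2\Delta/K$.

By (5), fewer than $n/2$ landmarks have been used. Give each input $v^0_h$ a set $\mathcal S_h$ of $N=\lfloor n/(2m)\rfloor\ge n/(4m)$ further landmarks, called copies. A copy has the same true error as its input and is joined to it by an undivided link of type 1. Any remaining landmarks have zero error and are never visible.

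Test all segments and copy links by Lemma 4, with
$$\epsilon=\frac{\delta}{2C_2K\sqrt m},$$
where $C_2\ge1$ is fixed below. This $\epsilon$ is of order $\Delta/(K\ell)$ and is at most $d$. The first two conditions in (5) then imply (4).

**Step 5: the stages.** For $t=2,\dots,\theta$, cycle through the tests of the transform, of the copies and of output link $t$, until the map is $\epsilon$-settled. The data up to the end of stage $t$ depend only on $\sigma_2,\dots,\sigma_t$. They are admissible for the true map of Step 3. Define
$$\Phi_t(x)=\frac1{N\sqrt m}\sum_{h=1}^mH_{th}\sum_{i\in\mathcal S_h}f_1(x_i).$$
Row $t$ of $H$ sums to zero, so subtracting $x_o$ from every $x_i$ does not change $\Phi_t$. At the end of stage $t$, all tested links hold within $O(K\epsilon)$. By (6), for a suitable $C_2$,
$$|\Phi_t(x)-\delta\sigma_t|\le C_2K\epsilon\sqrt m=\delta/2 .$$

The value of $\Phi_t$ at the start of the stage does not depend on $\sigma_t$. Conditionally on reaching stage $t$, this value satisfies $\sigma_t\Phi_t\le0$ with probability at least $1/2$. In that case $\Phi_t$ changes by at least $\delta/2$, so the copies travel at least $N\sqrt m\,\delta/(2|\lambda_1|)$ in total during the stage.

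The expected mean travel is therefore at least
$$\frac1n\cdot\frac{m-1}4\cdot\frac{N\sqrt m\,\delta}{2|\lambda_1|}\ \ge\ c\,\Delta\sqrt{\frac m{\log m}}\ =\ \frac{c\,\Delta\,\ell}{\log m}.$$
Some choice of signs attains this bound. ∎

### C. Proof of Theorem 2

For 1), let $\mathcal F_\tau\subset\mathbb R^{3n}$ be the set of displacements $x$ for which some $\hat P$ satisfies (1) in frame $\tau$. It is closed and convex, and it contains $X$. Apply Lemma 1 to the successive intersections of these sets with the ball of radius $\sqrt n\,\Delta$. Since $\sum_i\|x_i\|\le\sqrt n\,\|x\|$, the mean travel is $O(\Delta\sqrt{n\log n})$.

For $\gamma>0$, use instead the classical relaxation method [18], which replaces $x$ by its Euclidean projection $x'$ onto $\mathcal F_\tau$. By Assumption 2, $X+w\in\mathcal F_\tau$ whenever $\|w_i\|\le\gamma$ for all $i$. The projection inequality then gives
$$(x-x')^\top(x'-X)\ge\gamma\sum_i\|x_i-x_i'\|.$$
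So $\|x-X\|^2$ decreases by at least $2\gamma$ times the total travel in the frame. It starts at most at $n\Delta^2$, and the mean travel is at most $\Delta^2/(2\gamma)$. The better of the two observers proves 1).

For the lower bounds, note that consecutive values of $\ell$ in Proposition 1 differ by a factor less than $3$, and that $\log m\le2\log\ell$.

For 2), take $K=\lceil C(1+\kappa)\rceil$ and the largest available $\ell\le Q/(CK)$, which exists for $Q\ge Q_0$. The last two conditions in (5) follow from the definition of $Q$. The first follows from either hypothesis of 2), using $\kappa=0$ for a polytope.

For 3), take $K=\lceil C(\Delta/\xi)(1+\kappa\ell)\rceil$. Then (5) permits $\ell$ of order $n^{1/3}$, and of order $n^{1/2}$ when $\kappa=0$.

The last assertion follows from 3) and Remark 2. ∎

**Remark 4.** If $(2\Delta+\gamma)\mathbb B\subseteq\xi\mathcal C$, the lower bounds also hold when all landmarks are visible in every frame, as in [1]. In each test, report $y_l=\hat p_l(0)$ for every other landmark $l$. Its noise $P-X_l$ is admissible, and the data reveal nothing further.

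## VI. SLAM without an IMU

Without an absolute attitude, a frame reveals the visible landmarks only up to a proper rigid motion. The handedness of four landmarks can then reveal the product of three unknown signs and nothing more about them.

**Theorem 3.** *There are absolute constants $c,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\xi\mathcal C\subseteq\epsilon_0\Delta\,\mathbb B$, and let Assumption 1 hold. Then every observer without an IMU has mean travel at least $c\,n\Delta$ in some scenario in which:*

- *the landmark measurements are noise-free;*
- *$\hat p_i(0)=0$ and $\|p_i\|\le\Delta$ for all $i$;*
- *every frame contains three non-collinear landmarks.*

*Proof.* Scale so that $\Delta=1$. Place a landmark $O$ at the origin and three anchors $A_k$ at $\mathbf a_k$. A *sign landmark* $i$ has a known axis $k(i)$, a known radius $\rho_i\in[1/2,1]$, and position
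$$p_i=s_i\rho_i\mathbf a_{k(i)},\qquad s_i\in\{\pm1\}.$$
The radii may be chosen so that all positions are distinct. The anchors count as sign landmarks with sign $+1$. In all frames $P=0$.

**Step 1: two kinds of frames.** An *axis frame* shows $O$, $i$ and $A_k$, where $k\ne k(i)$. It reports $0$, $\rho_i\mathbf a_{k(i)}$ and $\mathbf a_k$. These data are exact for either value of $s_i$. If $s_i=-1$, take $R$ to be the half-turn about $\mathbf a_k$.

A *parity frame* with value $\chi\in\{\pm1\}$ shows $O$ and sign landmarks $i,j,l$ on the axes $1,2,3$, respectively. It reports
$$0,\qquad\chi\rho_i\mathbf a_1,\qquad\rho_j\mathbf a_2,\qquad\rho_l\mathbf a_3 .$$
These data are exact whenever $s_is_js_l=\chi$, since then $R=\operatorname{diag}(\chi s_i,s_j,s_l)$ is a rotation that produces them.

Every list below contains the parity frame $(A_1,A_2,A_3)$ with value $+1$, and both axis frames of every other sign landmark.

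**Step 2: decoding a settled map.** An $\epsilon_0$-settled map fits each frame within $2\epsilon_0$ after a proper rigid motion. Use the motion of the anchor frame as a coordinate system. Then $O$ and the anchors are within $2\epsilon_0$ of their true positions.

The axis frames fix the distances from $\hat p_i$ to $O$ and to two anchors, up to $O(\epsilon_0)$. Hence $\|\hat p_i\|=\rho_i+O(\epsilon_0)$, and $\mathbf a_k^\top\hat p_i=O(\epsilon_0)$ for $k\ne k(i)$. It follows that
$$\hat p_i=\hat s_i\rho_i\mathbf a_{k(i)}+O(\epsilon_0) \tag{7}$$
for a sign $\hat s_i$. The implied constants are absolute.

For a parity frame, the determinant of $(\hat p_i-\hat p_O,\ \hat p_j-\hat p_O,\ \hat p_l-\hat p_O)$ is $\chi\rho_i\rho_j\rho_l+O(\epsilon_0)$. By (7) it is also $\hat s_i\hat s_j\hat s_l\,\rho_i\rho_j\rho_l+O(\epsilon_0)$. For small $\epsilon_0$, the decoded signs therefore satisfy every parity equation in the list.

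**Step 3: a code.** Let $m$ be the largest multiple of $6$ with $8m\le n$. Write the code of Lemma 2 in terms of signs, and represent its coordinates by sign landmarks on axis 1. Each check $s_1\cdots s_6=1$ splits into four equations,
$$s_1s_2t_1=t_1s_3t_2=t_2s_4t_3=t_3s_5s_6=1,$$
with three auxiliary sign landmarks on axis 1.

To impose $s_is_js_l=1$ for three landmarks on axis 1, add a landmark $j'$ on axis 2 and a landmark $l'$ on axis 3. Use the parity frames
$$(j,j',A_3),\qquad(l,A_2,l'),\qquad(i,j',l'),$$
each with value $+1$. Every codeword extends to a solution of all these equations, and every solution restricts to a codeword.

For each code coordinate $h$, add a separate witness $w_h$ on axis 1, fixed by the parity frame $(w_h,A_2,A_3)$ with value $+1$. At most $8m$ landmarks have now been used. The others are never visible.

Suppose that $\hat s_h$ differs between two settled maps. By (7), the distance $\|\hat p_h-\hat p_{w_h}\|$ differs between them by at least $1-O(\epsilon_0)\ge1/2$. This distance does not depend on the coordinate system, and the pairs $(h,w_h)$ are disjoint. Passing between settled maps with different codewords therefore requires a total travel of at least $c_Gm/2$.

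**Step 4: the stages.** The code has dimension at least $m/2$. So there are coordinates $h_1,\dots,h_{m/2}$ on which it takes every sign pattern.

First cycle through the frames above until the map settles. In stage $t$, let $\hat s$ be the most recently decoded codeword. Add the parity frame $(h_t,A_2,A_3)$ with value $-\hat s_{h_t}$, and cycle until the map settles again. The decoded codeword must change.

At every stage, some codeword has all the values revealed so far. Take as the true map a codeword that has all the values ever revealed. All reported data are exact for it, and the total travel is at least $c_Gm^2/4$. Since $m$ is of order $n$, the theorem follows. ∎

**Remark 5.** With an IMU, noise-free landmark measurements allow Algorithm 1 to run with zero widths. Every landmark then travels at most $3\Delta$, for any funnel. Theorem 3 relies on partial visibility and on gaps between frames long enough for the gyroscope to lose the attitude.

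## VII. Conclusion

This work has studied the total motion of the map that a prescribed performance funnel requires. With an IMU and a box funnel, a monotone observer attains the optimal bound on the travel of the worst landmark along each axis, independently of the size of the map. When the noise may fill the funnel, only parallelepipeds keep the mean travel bounded in $n$. Without an IMU, narrow funnels force at least linear growth even with exact landmark measurements. All results are worst-case statements under Assumption 1, and no experiments are reported.

Three gaps remain. The bounds for polytopes differ by logarithmic factors. For a round funnel with $\gamma=0$ and fixed $\Delta/\xi$, the growth exponent is located only between $1/3$ and $1/2$. The linear lower bound without an IMU has no matching upper bound here.
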